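\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\phi{\varphi}
\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\dt{\partial_t}
\def\dn{\partial_{\mathbf n}}
\def\sindi{\partial I_{[-1,1]}}
\def\Uad{\mathcal U_{\rm ad}}
\def\J{\mathcal J}
\def\N{\mathcal N}
\def\V{\mathcal V}
\def\Z{\mathcal Z}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\one{\mathbf 1}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\inte}{int}

\title{A minimum principle with sign conditions and a criterion for strong
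stationarity for a nonisothermal Cahn--Hilliard system with double obstacle
potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the control, by a distributed heat source, of a nonviscous
Cahn--Hilliard system with mass source, thermal memory and double obstacle
potential. In two dimensions, Colli, Gilardi, Signori and Sprekels obtained
optimality conditions for this problem which contain no complementarity or sign
condition for the obstacle. We work in dimensions two and three, keeping their
hypotheses that the initial phase is separated from $\pm1$, that the mass source
is compatible with it, and that the final phase and temperature targets belong
to $H^1$. We prove that a local minimizer has, for every splitting of the
biactive set, a multiplier that obeys a sign condition on each of the two parts,
together with the complete adjoint system, complementarity relations and a
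weighted energy inequality. The control satisfies Pontryagin's principle; the
bounded control set and the control cost may be nonconvex. For box constraints
and a quadratic control cost, the multiplier is unique and strongly stationary
provided that the control bounds are inactive near the degenerate contact
points. These are the points near which strict complementarity fails, or the
free boundary is not a $C^1$ front of finite speed transversal to the wall. An
example shows that this proviso cannot be omitted. The proofs use neither a
regularization of the potential nor differentiability of the control-to-state
operator.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a smooth bounded domain $\Omega\subset\R^d$, $d\in\{2,3\}$, with
boundary $\Gamma$ and outer normal $\mathbf n$. Write $Q=\Omega\times(0,T)$ and
$\Sigma=\Gamma\times(0,T)$. Our \emph{state system} is
\begin{alignat}{2}
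&\dt\phi-\Delta\mu+\gamma\phi=f &&\quad\text{in }Q,\label{s1}\\
&\mu=-\Delta\phi+\xi+F'(\phi)+a-b\dt w,\quad \xi\in\sindi(\phi)
  &&\quad\text{in }Q,\label{s2}\\
&\dt^2w-\Delta(\kappa_1\dt w+\kappa_2w)+\lambda\dt\phi=u
  &&\quad\text{in }Q,\label{s3}\\
&\dn\phi=\dn\mu=\dn(\kappa_1\dt w+\kappa_2w)=0
  &&\quad\text{on }\Sigma,\label{s4}\\
&\phi(0)=\phi_0,\quad w(0)=w_0,\quad \dt w(0)=w_1
  &&\quad\text{in }\Omega.\label{s5}
\end{alignat}
The \emph{cost functional} is $\J=\J_0+\cL$, where
$\cL(u)=\int_Qj(x,t,u(x,t))$ and, with the state $(\phi,w)$ generated by $u$,
\begin{align}
\J_0(u)={}&\frac{\beta_1}2\int_Q|\phi-\phi_Q|^2
+\frac{\beta_2}2\int_\Omega|\phi(T)-\phi_\Omega|^2
+\frac{\beta_3}2\int_Q|w-w_Q|^2\notag\\
&+\frac{\beta_4}2\int_\Omega|w(T)-w_\Omega|^2
+\frac{\beta_5}2\int_Q|\dt w-w'_Q|^2
+\frac{\beta_6}2\int_\Omega|\dt w(T)-w'_\Omega|^2.\label{cost}
\end{align}
Given a bounded set $\Uad\subset L^\infty(Q)$ defined by pointwise constraints,
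the problem reads:

\medskip\noindent
\textbf{(P)}\quad Minimize $\J(u)$ over $u\in\Uad$.

\medskip\noindent
We speak of the \emph{box case} if, for some $\nu\ge0$ and
$u_{\min}\le u_{\max}$ in $L^\infty(Q)$,
\begin{equation}\label{box}
\Uad=\{u\in L^\infty(Q):\ u_{\min}\le u\le u_{\max}\text{ a.e.}\},\qquad
j(x,t,u)=\tfrac\nu2u^2 .
\end{equation}
Heaters that can only be switched on or off, and sparsity costs, are also
allowed in (P).

In the model, $\phi$ is the order parameter, $\mu$ the chemical potential and
$\dt w$ the temperature. The term with $\kappa_2$ is the thermal memory of the
Green--Naghdi law. The double obstacle potential is $I_{[-1,1]}+F$, where
$I_{[-1,1]}$ is the indicator function, and $\xi$ is the reaction to the
constraint $|\phi|\le1$.

Colli, Gilardi, Signori and Sprekels proved well-posedness in \cite{CGSS1} and
treated the control of regular and logarithmic potentials in \cite{CGSS2}. In
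\cite{CGSS3} they studied the box case of (P) for $d=2$ through the deep quench
limit. Their main result \cite[Thm.~6]{CGSS3} attaches to an optimal control
$u^*$ adjoint variables $q,r$ and an obstacle multiplier $\Lambda$. These satisfy
a variational inequality and an adjoint system whose first equation is tested
only with functions of zero mean. No further restriction is placed on $\Lambda$.
For instance, if $\beta_3=\dots=\beta_6=\nu=0$, every admissible control meets
these conditions with $q=r=0$. The closing remark of \cite{CGSS3} notes that the
multipliers are not uniquely determined, and that the slackness inequality of the
approximating problems could not be carried to the limit.

Let $(\phi^*,\mu^*,\xi^*,w^*)$ be the optimal state, $A=\{|\phi^*|=1\}$ its
\emph{contact set}, and $B=A\cap\{\xi^*=0\}$ its \emph{biactive set}. The theory
of the elliptic obstacle problem \cite{Mig,MP} suggests the additional conditions
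\begin{equation}\label{formal}
\xi^*q=0,\qquad \Lambda=0\ \text{ off }A,\qquad
\phi^*q\le0\ \text{ on }B,\qquad \phi^*\Lambda\le0\ \text{ on }B,
\end{equation}
which constitute \emph{strong stationarity}. Even in the elliptic case they can
fail under control constraints \cite{Wac}. Their usual derivation relies on
directional derivatives of the control-to-state operator. For second-order
parabolic obstacle problems, these were obtained by Christof \cite{Chr} and by
Blomeyer and Christof \cite{BC} from order properties that a fourth-order
equation lacks. For Cahn--Hilliard systems with double obstacle, Hinterm\"uller
and Wegner \cite{HW} derived a function space version of C-stationarity in the
isothermal case. Hinterm\"uller and Keil \cite{HK} proved strong stationarity
for a time-discrete Cahn--Hilliard--Navier--Stokes system.

Under assumptions (A1)--(A6) below, which are implied by those of \cite{CGSS3},
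we prove two results for the time-continuous problem and $d\in\{2,3\}$.
\begin{itemize}
\item Let $u^*$ be a local minimizer. For \emph{every} measurable $E\subset B$
there is a multiplier that satisfies the first two relations in \eqref{formal},
the third on $E$, and, in a weak sense, the fourth on $B\setminus E$. It solves
the complete adjoint system and satisfies a time-weighted form of
$\langle\Lambda,q\rangle\ge0$, and $u^*$ obeys Pontryagin's principle
(Theorem~\ref{main}). Nothing is assumed about the contact set or about the
activity of the control constraints.
\item In the box case, suppose that the control bounds are inactive near the
degenerate contact points of Definition~\ref{regular}. Then the multiplier is
unique and satisfies all of \eqref{formal} (Theorem~\ref{strong}). The bounds may
be active everywhere else, including on the regular part of the free boundary.
\end{itemize}
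We do not prove a pointwise inequality $\Lambda q\ge0$, nor any regularity of
the free boundary. Sufficiency is obtained only in the restricted form of
Proposition~\ref{converse}.

Our strategy is as follows. By monotonicity of $\sindi$, the difference between
a perturbed state and any pair in the graph of $\sindi$ solves a linear equation
with a nonnegative secant coefficient. All the corresponding adjoint states lie
in one weakly compact convex set, on which a minimax argument selects the
multiplier. Uniqueness is then shown backwards in time. The thermal memory is
removed by working in short time slabs, and the adjoint state is averaged along a
flow that crosses the free boundary.

Several ingredients are borrowed. Secant coefficients come from the classical
duality proof of uniqueness for Stefan problems. Having one multiplier for each
splitting is the $A_\forall$-stationarity of Harder and Wachsmuth
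\cite{Har,HaW}, which in finite dimensions is equivalent to linearized Bouligand
stationarity. The passage from uniqueness of multipliers to strong stationarity
is also familiar in finite dimensions \cite{SS}. The rapidly switching variations
behind Pontryagin's principle are standard \cite{LY}; see \cite{BT} for such a
principle for elliptic variational inequalities.

Section~2 concerns the state system and Section~3 the adjoint system. The two
results are proved in Sections~4 and~5.

We use the spaces $H=L^2(\Omega)$, $V=H^1(\Omega)$ and
$W=\{v\in H^2(\Omega):\dn v=0\}$. The norm and inner product of $H$ are
$\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ denotes duality
pairings. The spatial mean of $v$ is $\overline v$, and
$V_0=\{v\in V:\overline v=0\}$. We put
\[
\V=L^2(0,T;V),\qquad \Z=\{v\in H^1(0,T;V^*)\cap\V:\ v(0)=0\},
\]
and let $\V_0$ and $\Z_0$ be the subspaces of functions with zero spatial mean.
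Finally, $Q_t=\Omega\times(0,t)$, $Q^t=\Omega\times(t,T)$,
$(\one*v)(t)=\int_0^tv$ and $(\one\circledast v)(t)=\int_t^Tv$.

\section{General assumptions and the state system}

The following hypotheses are in force throughout.
\begin{description}
\item[(A1)] $\gamma,a,b,\kappa_1,\kappa_2,\lambda>0$.
\item[(A2)] $F\in C^2(\R)$, and $L:=\sup|F''|$ is finite.
\item[(A3)] $f\in L^\infty(Q)\cap H^1(0,T;V^*)$ and $w_0,w_1\in V$.
\item[(A4)] $\phi_0\in H^3(\Omega)\cap W$, $\max|\phi_0|<1$, and
$|\overline{\phi_0}|+\gamma^{-1}\|f\|_{L^\infty(Q)}<1$.
\item[(A5)] $\beta_1,\dots,\beta_6\ge0$; $\phi_Q,w_Q,w_Q'\in L^2(Q)$;
$\phi_\Omega,w_\Omega,w'_\Omega\in H$; and
$\beta_2\phi_\Omega,\ \beta_6w'_\Omega\in V$.
\item[(A6)] $\Uad$ is a nonempty bounded subset of $L^\infty(Q)$. It is
decomposable, that is, $1_Eu+1_{Q\setminus E}v\in\Uad$ whenever $u,v\in\Uad$ and
$E\subset Q$ is measurable. For $u\in\Uad$, the function
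$j(u):=j(\cdot,\cdot,u(\cdot,\cdot))$ belongs to $L^1(Q)$.
\end{description}

We quote well-posedness from \cite[Cor.~2.4 and Thm.~2.5]{CGSS1}; see also
\cite[Thm.~1]{CGSS3}.

\begin{theorem}\label{wp}
Assume {\rm(A1)--(A4)}. For each $u\in L^\infty(Q)$, the system
\eqref{s1}--\eqref{s5} has a variational solution such that
\[
\|\phi\|_{H^1(0,T;V)\cap L^\infty(0,T;W)}+\|\mu\|_{L^\infty(0,T;V)}
+\|\xi\|_{L^\infty(0,T;H)}+\|w\|_{H^2(0,T;H)\cap W^{1,\infty}(0,T;V)}\le K,
\]
with $K$ uniform on bounded sets of controls. The components $\phi$ and $w$ are
unique.
\end{theorem}

In particular, $\phi\in C^0(\overline Q)$. Since
$\overline\phi{}'+\gamma\overline\phi=\overline f$, (A4) gives
$|\overline\phi(t)|<1$. As $\Omega$ is connected, we conclude that
\begin{equation}\label{mixed}
\{x\in\Omega:|\phi(x,t)|<1\}\ne\emptyset\quad\text{for every }t\in[0,T].
\end{equation}
Equation \eqref{s1} determines $\mu$ up to a function of time, and $\xi$ vanishes
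on the open set in \eqref{mixed}. Hence $\mu$ and $\xi$ are unique as well.

For $\psi\in V^*$ with $\overline\psi=0$, let $\N\psi\in V_0$ be the weak
solution of $-\Delta\N\psi=\psi$ with zero Neumann data, and set
$\|\psi\|_*=\|\nabla\N\psi\|$. This norm is equivalent to that of $V^*$, and
\begin{equation}\label{interp}
\|v\|^2=(\nabla v,\nabla\N v)\le\|\nabla v\|\,\|v\|_*\qquad\text{for }v\in V_0.
\end{equation}

Given controls $u$ and $u^*$ and their states, we write
\begin{equation}\label{diffs}
h=u-u^*,\quad z=\phi-\phi^*,\quad \eta=\xi-\xi^*,\quad
\theta=\dt(w-w^*),\quad e=\theta+\lambda z .
\end{equation}
Then $z\in\Z_0$, $e(0)=0$ and $\eta z\ge0$. Testing \eqref{s1} by $\N v$
eliminates $\mu$, and we obtain, a.e. in $(0,T)$,
\begin{alignat}{2}
&(\dt z+\gamma z,\N v)+(\nabla z,\nabla v)
+(\eta+F'(\phi)-F'(\phi^*)-b\theta,v)=0&&\quad\forall v\in V_0,\label{d1}\\
&(\dt e,v)+(\nabla(\kappa_1\theta+\kappa_2\one*\theta),\nabla v)=(h,v)
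&&\quad\forall v\in V.\label{d2}
\end{alignat}

\begin{lemma}\label{stab}
{\rm(i)} With the notation \eqref{diffs},
$\|z\|_{C^0([0,T];V^*)\cap\V}+\|e\|_{C^0([0,T];H)}\le C\|h\|_{L^2(Q)}$.

\noindent{\rm(ii)} If $u_n\to u$ weakly star in $L^\infty(Q)$, then
$\phi_n\to\phi$ in $C^0(\overline Q)\cap C^0([0,T];V)$ and $w_n\to w$ in
$C^1([0,T];H)$. In particular, $\J_0(u_n)\to\J_0(u)$.
\end{lemma}

\begin{proof}
Choose $v=e$ in \eqref{d2}. The bound
$\|\one*\nabla\theta(t)\|^2\le T\int_{Q_t}|\nabla\theta|^2$ and the inequalities
of Young and Gronwall yield
\[
\|e(t)\|^2+\int_{Q_t}|\nabla\theta|^2\le C\int_{Q_t}\bigl(|\nabla z|^2+h^2\bigr).
\]
The choice $v=z$ in \eqref{d1} gives
$\frac12\|z(t)\|_*^2+\int_{Q_t}|\nabla z|^2\le C\int_{Q_t}(z^2+e^2)$. Insert
\eqref{interp} and the preceding estimate, and apply Gronwall's lemma to
$\|z(t)\|_*^2+\int_{Q_t}|\nabla z|^2$. This proves (i).

By Theorem~\ref{wp} and \cite[Sect.~8, Cor.~4]{Sim}, the sequences in (ii) are
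relatively compact in the stated spaces. Weak convergence of $\xi_n$ and strong
convergence of $\phi_n$ preserve the inclusion in \eqref{s2}. Thus every limit
point solves the state system with control $u$, and uniqueness gives (ii).
\end{proof}

\section{The adjoint system and secant multipliers}

Fix $u^*\in\Uad$, with state $(\phi^*,\mu^*,\xi^*,w^*)$ and compact contact set
$A=\{|\phi^*|=1\}\subset\overline Q$. Set
\begin{align*}
&f^*=\beta_3\,\one\circledast(w^*-w_Q)+\beta_4(w^*(T)-w_\Omega)
+\beta_5(\dt w^*-w'_Q),\qquad g^*=\beta_1(\phi^*-\phi_Q),\\
&\rho^*=\beta_6(\dt w^*(T)-w'_\Omega),\qquad
\pi^*=\beta_2(\phi^*(T)-\phi_\Omega)-\lambda\rho^*.
\end{align*}
By Theorem~\ref{wp} and (A5), $f^*,g^*\in L^2(Q)$ and $\rho^*,\pi^*\in V$. The
\emph{adjoint system}, for the unknowns $p\in\V$, $q\in\V_0$,
$r\in H^1(0,T;H)\cap L^2(0,T;W)$ and $\Lambda\in\Z^*$, is
\begin{align}
&\langle\Lambda,v\rangle=(\pi^*,v(T))-\int_0^T\langle\dt v,p\rangle
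-\int_Q\nabla q\cdot\nabla v\notag\\
&\hspace{2cm}+\int_Q\bigl(g^*+\lambda\dt r-\gamma p-F''(\phi^*)q\bigr)v
\qquad\forall v\in\Z,\label{a1}\\
&p-\overline p=\N q,\label{a2}\\
&-\dt r-\Delta(\kappa_1r+\kappa_2\one\circledast r)=bq+f^*,\qquad
r(T)=\rho^*.\label{a3}
\end{align}

\begin{definition}\label{mult}
A \emph{multiplier} at $u^*$ is a solution of \eqref{a1}--\eqref{a3} such that
\begin{align}
&\xi^*q=0\quad\text{a.e. in }Q,\label{c1}\\
&\langle\Lambda,v\rangle=0\quad\text{for all }v\in\Z\cap H^1(Q)
\text{ with }|v|\le1-|\phi^*|,\label{c2}\\
&r\,u^*+j(u^*)\le r\,u+j(u)\quad\text{a.e. in $Q$, for each }u\in\Uad.\label{mp}
\end{align}
\end{definition}

By scaling and truncation, \eqref{c2} extends to every $v\in\Z\cap H^1(Q)$ that
vanishes near $A$. In the box case, the minimum principle \eqref{mp} is
equivalent to
\begin{equation}\label{vi}
\int_Q(r+\nu u^*)(u-u^*)\ge0\qquad\forall u\in\Uad .
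\end{equation}

We first express $r$, $p$ and $\Lambda$ in terms of $q$. The substitution
$y=\kappa_1r+\kappa_2\one\circledast r$ turns \eqref{a3} into
\begin{equation}\label{heat}
-\dt y-\kappa_1\Delta y=\kappa_1(bq+f^*)+\kappa_2r,\qquad
\dn y=0,\qquad y(T)=\kappa_1\rho^*,
\end{equation}
where $r$ is recovered from $y$ by solving a Volterra equation. By linear
parabolic theory, \eqref{a3} has a unique solution $r[q]$ for each $q\in L^2(Q)$,
and the map $q\mapsto r[q]$ is affine and continuous. Let $r^0[q]=r[q]-r[0]$.
Since $r^0[q]$ on $Q^t$ depends only on $q|_{Q^t}$, there is $C_0>0$ with
\begin{equation}\label{causal}
\|\dt r^0[q]\|_{L^2(Q^t)}\le C_0\|q\|_{L^2(Q^t)}\qquad\text{for all }t\in[0,T].
\end{equation}

By \eqref{mixed} and a partition of unity in time, we can fix
$\chi\in C^\infty(\overline Q)$ whose support does not meet $A$ and which
satisfies $\overline\chi(t)=1$ for all $t$. Suppose that \eqref{a1}--\eqref{a3}
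hold, and put $m=(p,\chi)=(\N q,\chi)+|\Omega|\,\overline p$. Then
$\langle\Lambda,l\chi\rangle=0$ for all $l\in H^1(0,T)$ with $l(0)=0$ if and only
if $m\in H^1(0,T)$, $m(T)=(\pi^*,\chi(T))$, and
\begin{equation}\label{ode}
-m'+\gamma m=(g^*+\lambda\dt r-F''(\phi^*)q,\chi)-(\nabla q,\nabla\chi)
-(\N q,\dt\chi).
\end{equation}
For $q\in\V_0$ we define $p[q]$ by \eqref{a2} and this terminal value problem,
with $r=r[q]$, and then $\Lambda[q]$ by \eqref{a1}. The map
$\Lambda[\cdot]:\V_0\to\Z^*$ is affine and continuous, and
\begin{equation}\label{meanfree}
\langle\Lambda[q],v\rangle=\langle\Lambda[q],v-\overline v\chi\rangle
\qquad\forall v\in\Z .
\end{equation}
By \eqref{c2}, every multiplier has the form $(p[q],q,r[q],\Lambda[q])$.

The derivative of the tracking terms \eqref{cost} with respect to the state is
\[
\ell(z,\theta)=\int_Q(g^*z+f^*\theta)+(\pi^*,z(T))
+\bigl(\rho^*,(\theta+\lambda z)(T)\bigr).
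\]

\begin{lemma}\label{dual}
Let $u\in L^\infty(Q)$, use the notation \eqref{diffs}, and put
$R=F'(\phi)-F'(\phi^*)-F''(\phi^*)z$. Then, for every $q\in\V_0$,
\[
\ell(z,\theta)=\int_Qr[q]\,h+\langle\Lambda[q],z\rangle-\int_Q(\eta+R)\,q .
\]
\end{lemma}

\begin{proof}
Test \eqref{d2} by $r=r[q]$ and \eqref{a3} by $\theta$. Since $\one\circledast{}$
is the adjoint of $\one*{}$, this gives
\[
(\rho^*,e(T))+\int_Qf^*\theta=\int_Qrh+\lambda\int_Qz\,\dt r-b\int_Q\theta q .
\]
Express the last term through \eqref{d1} with $v=q$, and compare with \eqref{a1}
for $v=z$. The mean of $p$ does not contribute, because $\overline z=0$.
\end{proof}

Next we introduce the set in which multipliers will be sought. Put
$C_1=L+\lambda C_0$ and $k=C_1^2$. For $q\in\V_0$, define
\begin{align*}
\cB(q;t)&=\int_t^Te^{2ks}\Bigl(\|\nabla q\|^2+(\gamma+k)\|q\|_*^2
+\bigl(F''(\phi^*)q-\lambda\dt r^0[q],q\bigr)\Bigr)ds,\\
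\cD(q;t)&=\frac{e^{2kT}}2\|\nabla\pi^*\|^2
+\int_t^Te^{2ks}\bigl(g^*+\lambda\dt r[0],q\bigr)ds
-\frac{e^{2kt}}2\|q(t)\|_*^2-\cB(q;t),
\end{align*}
and let
\begin{equation}\label{defC}
\cC=\{q\in\V_0:\ \cD(q;t)\ge0\ \text{ for a.e. }t\in(0,T)\}.
\end{equation}
For a smooth solution of the adjoint system with $p(T)=\pi^*$, one has
$\cD(q;t)=\int_{Q^t}e^{2ks}\Lambda q$. Thus $q\in\cC$ is a weighted version of
the inequality $\langle\Lambda,q\rangle\ge0$ that makes sense although
$q\notin\Z$ in general.

Since $e^{2ks}=e^{2kt}+2k\int_t^se^{2k\tau}d\tau$, estimate \eqref{causal}
remains true with the weight $e^{2ks}$ in both integrals. Moreover,
\eqref{interp} gives
\begin{equation}\label{k}
2C_1\|v\|^2\le\|\nabla v\|^2+k\|v\|_*^2\qquad\text{for }v\in V_0 .
\end{equation}
Consequently,
\begin{equation}\label{coer}
\cB(q;t)\ge\frac12\int_t^Te^{2ks}\|\nabla q\|^2ds .
\end{equation}
It follows that $\cD(\cdot\,;t)$ is concave and bounded above uniformly in $t$,
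and that $\cC$ is convex and bounded in $\V\cap L^\infty(0,T;V^*)$. The set $\cC$
is also closed, since a convergent sequence in $\V_0$ has a subsequence that
converges in $V$ for a.e.~$t$. Hence $\cC$ is weakly compact in $\V_0$. For
$q\in\cC$, equations \eqref{a2} and \eqref{ode} yield
$p[q]\in L^\infty(0,T;V)\cap L^2(0,T;H^3(\Omega))$.

\begin{lemma}\label{secant}
Let $z\in\Z_0$ and $\eta\in L^2(Q)$ be any functions with $\eta z\ge0$ a.e. Then
there is $q\in\cC$ such that $\langle\Lambda[q],z\rangle=\int_Q\eta q$.
\end{lemma}

\begin{proof}
For a nonnegative $c\in L^\infty(Q)$, we first find $q\in\V_0$ with
$\N q(T)=\pi^*-\overline{\pi^*}$ and
\begin{equation}\label{ceq}
-\langle\dt\N q,v\rangle+(\nabla q,\nabla v)
+\bigl(\gamma\N q+(c+F''(\phi^*))q,v\bigr)=(g^*+\lambda\dt r[q],v)
\quad\forall v\in V_0 .
\end{equation}
Replace $r[q]$ by $r[\tilde q]$, with $\tilde q\in L^2(Q)$ given. The result is a
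linear parabolic problem with energy space $V_0$ and pivot space
$\{\psi\in V^*:\overline\psi=0\}$, normed by $\|\cdot\|_*$. By Lions' theorem it
has a unique solution $q\in\V_0\cap C^0([0,T];V^*)$, which satisfies the energy
identity.

Let $|\cdot|_k$ be the norm of $L^2(Q)$ with weight $e^{2kt}$. Test the
difference of two such problems by $e^{2kt}(q_1-q_2)$. By \eqref{k} and the
weighted form of \eqref{causal},
\[
(2C_1-L)\,|q_1-q_2|_k\le\lambda C_0\,|\tilde q_1-\tilde q_2|_k .
\]
So $\tilde q\mapsto q$ is a contraction, and its fixed point $q_c$ solves
\eqref{ceq}. Integration by parts in time and the energy identity give
\begin{equation}\label{qc}
\langle\Lambda[q_c],v\rangle=\int_Qc\,q_cv\quad\forall v\in\Z_0,\qquad
\cD(q_c;t)=\int_{Q^t}e^{2ks}c\,q_c^2 .
\end{equation}
In particular, $q_c\in\cC$ and $\int_Qc\,q_c^2\le C$, with $C$ independent of $c$.

Now let $E_n=\{|\eta|\ge n|z|\}$. Put $c_n=n$ on $E_n$ and $c_n=\eta/z$
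elsewhere. Then $0\le c_n\le n$ and $|c_nz-\eta|\le|\eta|1_{E_n}$. For
$q_n=q_{c_n}$ we infer from \eqref{qc} that
\[
\Bigl|\langle\Lambda[q_n],z\rangle-\int_Q\eta q_n\Bigr|
\le\|\eta\|_{L^2(Q)}\|q_n\|_{L^2(E_n)}\le Cn^{-1/2}\|\eta\|_{L^2(Q)} .
\]
Any weak limit point of $(q_n)$ has the required properties.
\end{proof}

\section{First-order necessary optimality conditions}

From now on, $u^*$ is a \emph{local minimizer} unless stated otherwise. This
means that $\J(u)\ge\J(u^*)$ for all $u\in\Uad$ sufficiently close to $u^*$ in
$L^2(Q)$.

We begin with the variations of the control. Let
$\cR\subset L^\infty(Q)\times\R$ be the convex hull of the pairs
$(u-u^*,\cL(u)-\cL(u^*))$ with $u\in\Uad$.

\begin{lemma}\label{spike}
Let $(h,\sigma)\in\cR$, and let $z_s,\theta_s$ be the differences \eqref{diffs}
for the control $u^*+sh$. Then $\ell(z_s,\theta_s)+s\sigma\ge o(s)$ as
$s\searrow0$.
\end{lemma}

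\begin{proof}
Write $(h,\sigma)$ as a convex combination
$\sum_i\alpha_i(u_i-u^*,\cL(u_i)-\cL(u^*))$, and fix $s\in(0,1)$. Divide $(0,T)$
into $n$ equal intervals. In each of them choose disjoint subintervals of
relative lengths $s\alpha_i$, and let $I_{i,n}$ be the union of those with index
$i$. Then $1_{I_{i,n}}\to s\alpha_i$ weakly star as $n\to\infty$.

The controls $u^n=u^*+\sum_i1_{I_{i,n}}(u_i-u^*)$ are admissible by (A6), and
$\|u^n-u^*\|_{L^2(Q)}\le C\sqrt s$. Thus $\J(u^n)\ge\J(u^*)$ for all $n$ if $s$
is small. Letting $n\to\infty$ and using Lemma~\ref{stab}(ii), we get
\[
\J_0(u^*+sh)-\J_0(u^*)+s\sigma\ge0 .
\]
The increment of $\J_0$ equals $\ell(z_s,\theta_s)$ plus quadratic terms. By
Lemma~\ref{stab}(i), the latter are at most $C(s^2+\|z_s(T)\|^2)$. Finally,
$\|z_s(T)\|^2\le\|z_s(T)\|_*\|\nabla z_s(T)\|=o(s)$, by \eqref{interp} and both
parts of Lemma~\ref{stab}.
\end{proof}

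Sign conditions should also be meaningful on contact sets of measure zero. We
therefore admit reactions in $\V^*$. For $\psi\in\V$ with $|\psi|\le1$, let
\[
\Nor(\psi)=\{\zeta\in\V^*:\ \langle\zeta,v-\psi\rangle\le0
\text{ for all $v\in\V$ with }|v|\le1\}
\]
be the normal cone to the constraint. We also set
\[
\cK_0=\{\psi\in H^1(Q):|\psi|\le1,\ \psi(0)=\phi_0\},\qquad
\cK=\{\psi\in\cK_0:\ \xi^*(\psi-\phi^*)=0\text{ a.e.}\}.
\]
Note that $\phi^*\in\cK$, and that $\xi^*\in\Nor(\psi)$ for every $\psi\in\cK$.

\begin{lemma}\label{approx}
Let $\psi\in\cK_0$ satisfy $|\psi|\le1-\delta_0$ on the support of $\chi$, for
some $\delta_0>0$, and let $\zeta\in\Nor(\psi)$. For each $\eps>0$ there are
$\hat\psi\in\psi+\Z_0$ and $\hat\zeta\in L^2(Q)$ such that
\[
\hat\zeta\in\sindi(\hat\psi)\ \text{ a.e.},\qquad
\|\hat\psi-\psi\|_\Z+\|\hat\zeta-\zeta\|_{\V^*}\le\eps .
\]
\end{lemma}

\begin{proof}
For small $\delta>0$, let $G_\delta$ be the odd continuous function on $[-1,1]$
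that is the identity on $[0,1-2\delta]$, equals $1$ on $[1-\delta,1]$, and is
affine in between. The space-time gradient of $\psi$ vanishes a.e. on
$\{|\psi|=1\}$. Therefore $d_\delta=G_\delta(\psi)-\psi$ tends to zero both
uniformly and in $H^1(Q)$.

Put $\hat\psi=\psi+d_\delta-\overline{d_\delta}\,\chi$. For small $\delta$ we
have $d_\delta(0)=0$ by (A4), so $\hat\psi-\psi$ is a small element of $\Z_0$.
Moreover, $|\hat\psi|\le1$, and $\hat\psi=\pm1$ on $\{\pm\psi\ge1-\delta\}$.
Hence every element of the convex cone
\[
M=\{\hat\zeta\in L^2(Q):\ \hat\zeta\psi\ge0,\ \
\hat\zeta=0\text{ on }\{|\psi|<1-\delta\}\}
\]
belongs to $\sindi(\hat\psi)$ a.e.

It remains to show that $\zeta$ lies in the closure of $M$ in $\V^*$. Let
$v\in\V$ be in the polar of $M$, so that $v\psi\le0$ a.e. on
$\{|\psi|\ge1-\delta\}$. Its truncation $v_n$ at the levels $\pm n$ satisfies
$|\psi+\delta v_n/n|\le1$, whence $\langle\zeta,v_n\rangle\le0$. In the limit,
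$\langle\zeta,v\rangle\le0$. The bipolar theorem concludes the proof.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A6)} and $d\in\{2,3\}$, and let $u^*$ be a local minimizer of
{\rm(P)}. For every set $\cF$ with $\phi^*\in\cF\subset\cK$, there is a
multiplier $(p,q,r,\Lambda)$ in the sense of Definition~\ref{mult} such that
$q\in\cC$ and
\begin{alignat}{2}
\langle\Lambda,\psi-\phi^*\rangle&\ge0
&&\qquad\text{for all }\psi\in\cF,\label{sg1}\\
\langle\zeta,q\rangle&\le0
&&\qquad\text{for all }\zeta\in\textstyle\bigcap_{\psi\in\cF}\Nor(\psi).
\label{sg2}
\end{alignat}
In particular, for every measurable $E\subset A$ there is a multiplier with
$q\in\cC$ such that $\phi^*q\le0$ a.e. in $E$, and such that \eqref{sg1} holds
for all $\psi\in\cK$ that coincide with $\phi^*$ a.e. in $E$.
\end{theorem}

\begin{proof}
The set $\cG=\bigcap_{\psi\in\cF}\Nor(\psi)$ is a convex cone with
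$\xi^*\in\cG\subset\Nor(\phi^*)$. The set
\[
\widehat\cF=\{\psi\in\cK_0:\ \langle\zeta,\psi-\phi^*\rangle=0
\text{ for all }\zeta\in\cG\}
\]
is convex and contains $\cF$, and $\cG\subset\Nor(\psi)$ for every
$\psi\in\widehat\cF$. Consider the convex set $\mathcal Y$ of all
$Y=(h,\sigma,\psi,\zeta)$ with $(h,\sigma)\in\cR$, $\psi\in\widehat\cF$,
$\overline\psi=\overline{\phi^*}$ and $\zeta\in\cG$. Define
\[
\Phi(q,Y)=\int_Qr[q]\,h+\sigma+\langle\Lambda[q],\psi-\phi^*\rangle
-\langle\zeta-\xi^*,q\rangle .
\]
This function is affine in each argument and weakly continuous in $q\in\V_0$.

\medskip\noindent
\underline{\textsc{First step.}} \emph{For each $Y\in\mathcal Y$ there is
$q\in\cC$ with $\Phi(q,Y)\ge0$.}

For small $s>0$, put $\psi_s=\phi^*+s(\psi-\phi^*)\in\widehat\cF$ and
$\zeta_s=\xi^*+s(\zeta-\xi^*)\in\cG$. Then $\zeta_s\in\Nor(\psi_s)$, and $\psi_s$
is separated from $\pm1$ on the support of $\chi$. Let
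$(\hat\psi_s,\hat\zeta_s)$ be given by Lemma~\ref{approx} with $\eps=s^2$, and
let $\phi_s,\xi_s$ be the state components for the control $u^*+sh$.

We have $\phi_s-\hat\psi_s\in\Z_0$, and monotonicity gives
$(\xi_s-\hat\zeta_s)(\phi_s-\hat\psi_s)\ge0$. By Lemma~\ref{secant}, some
$q_s\in\cC$ satisfies
\[
\langle\Lambda[q_s],\phi_s-\hat\psi_s\rangle=\int_Q(\xi_s-\hat\zeta_s)\,q_s .
\]
With this choice of $q$, the identity of Lemma~\ref{dual} becomes
\[
\ell(z_s,\theta_s)=s\int_Qr[q_s]\,h
+\langle\Lambda[q_s],\hat\psi_s-\phi^*\rangle
-\int_Q(\hat\zeta_s-\xi^*+R_s)\,q_s .
\]
By Lemma~\ref{stab}, $z_s\to0$ uniformly and $\|z_s\|_{L^2(Q)}=O(s)$. Hence
$\|R_s\|_{L^2(Q)}=o(s)$. Since $\cC$ is bounded, it follows that
\[
\ell(z_s,\theta_s)+s\sigma=s\,\Phi(q_s,Y)+o(s).
\]
By Lemma~\ref{spike}, any weak limit point $q$ of $q_s$ as $s\searrow0$ satisfies
$\Phi(q,Y)\ge0$.

\medskip\noindent
\underline{\textsc{Second step.}} \emph{One $q\in\cC$ works for all
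$Y\in\mathcal Y$.}

This is the usual minimax argument. By weak compactness, it suffices to treat
finitely many elements $Y_1,\dots,Y_n$. Suppose that the compact convex set
$\{(\Phi(q,Y_i))_i:q\in\cC\}\subset\R^n$ does not meet $[0,\infty)^n$. Strict
separation gives weights $\alpha_i\ge0$ with sum one such that
$\Phi(q,\sum_i\alpha_iY_i)<0$ for all $q\in\cC$. This contradicts the first step.

\medskip\noindent
\underline{\textsc{Third step.}} Take this $q$, and let
$(p,r,\Lambda)=(p[q],r[q],\Lambda[q])$. We vary the components of $Y$
separately, starting from $(0,0,\phi^*,\xi^*)$.

Varying $(h,\sigma)$ gives $\int_Q(ru+j(u))\ge\int_Q(ru^*+j(u^*))$ for all
$u\in\Uad$. Decomposability then yields \eqref{mp}.

Varying $\zeta$ gives $\langle\zeta-\xi^*,q\rangle\le0$ on $\cG$. The admissible
choice $\zeta=(1+\operatorname{sign}(\xi^*q))\,\xi^*$ proves \eqref{c1}, and
\eqref{sg2} follows.

Varying $\psi$ gives $\langle\Lambda,\psi-\phi^*\rangle\ge0$ for those
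$\psi\in\widehat\cF$ that have the same mean as $\phi^*$. To remove this
restriction, observe that $\cG\subset\Nor(\phi^*)$ implies
\begin{equation}\label{pm}
\phi^*\pm v\in\widehat\cF\quad\text{whenever }v\in\Z\cap H^1(Q)
\text{ and }|v|\le1-|\phi^*| .
\end{equation}
Let $\psi\in\widehat\cF$ be arbitrary, and put $v=\psi-\phi^*$. For small $s>0$,
both $\phi^*+2sv$ and $\phi^*-2s\overline v\chi$ belong to $\widehat\cF$, the
latter by \eqref{pm}. Their midpoint has the mean of $\phi^*$. Hence
$\langle\Lambda,v-\overline v\chi\rangle\ge0$, and \eqref{meanfree} gives
$\langle\Lambda,v\rangle\ge0$. This proves \eqref{sg1} and, by \eqref{pm}, also
\eqref{c2}.

For the last assertion, take
$\cF=\{\psi\in\cK:\psi=\phi^*\text{ a.e. in }E\}$. Then $1_{E'}\phi^*\in\cG$ for
every measurable $E'\subset E$, and \eqref{sg2} applies.
\end{proof}

\begin{remark}
In the box case with $d=2$, restricting \eqref{a1} to $\Z_0$ and retaining only
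\eqref{a3} and \eqref{vi} gives the conditions of \cite[Thm.~6]{CGSS3}, up to one
sign. In the arXiv version of that paper, the term $\kappa_2\one\circledast r$ is
printed with a minus sign. The sign in \eqref{a3} is the one required by
Lemma~\ref{dual}.
\end{remark}

For the classical double obstacle potential there is a partial converse.

\begin{proposition}\label{converse}
Assume {\rm(A1)--(A6)}, and let $F$ be a quadratic polynomial. Let $u^*\in\Uad$
be any control for which the conclusion of Theorem~\ref{main} holds. Then
$\J(u)\ge\J(u^*)$ for every $u\in\Uad$ whose state satisfies
$(\xi-\xi^*)(\phi-\phi^*)=0$ a.e.
\end{proposition}

\begin{proof}
Since $\xi z\ge0\ge\xi^*z$, both products vanish. Thus $\phi\in\cK$ and
$\xi\in\Nor(\phi)\cap\Nor(\phi^*)$. Take the multiplier for
$\cF=\{\phi^*,\phi\}$. The tracking terms are convex in the state, and $R=0$ in
Lemma~\ref{dual}. Therefore, by \eqref{c1}, \eqref{mp}, \eqref{sg1} and
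\eqref{sg2},
\[
\J(u)-\J(u^*)\ge\int_Q\bigl(rh+j(u)-j(u^*)\bigr)+\langle\Lambda,z\rangle
-\int_Q\xi q\ge0 .\qedhere
\]
\end{proof}

\section{Uniqueness of the multiplier and strong stationarity}

This section deals with the box case \eqref{box}. We call $u^*$ \emph{strongly
stationary} if a single multiplier with $q\in\cC$ satisfies
\begin{equation}\label{S}
\langle\Lambda,\psi-\phi^*\rangle\ge0\quad\forall\psi\in\cK,\qquad\quad
\langle\zeta,q\rangle\le0\quad\forall\zeta\in\Nor(\phi^*).
\end{equation}
The second condition says that $q$ lies in the tangent cone at $\phi^*$ to
$\{v\in\V:|v|\le1\}$. It implies $\phi^*q\le0$ a.e. in $A$. Together with
\eqref{c1} and \eqref{c2}, the conditions \eqref{S} are the precise form of
\eqref{formal}.

\begin{definition}\label{regular}
A point $(x_0,t_0)\in A$ is \emph{regular} if there are an open neighborhood
$U\subset\R^{d+1}$ of it and a function $g\in C^1(U)$ such that:
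\begin{itemize}
\item[(i)] $\xi^*\ne0$ a.e. in $A\cap U$;
\item[(ii)] $A\cap U=\{g\le0\}\cap\overline Q$;
\item[(iii)] the spatial gradient $\nabla g(x_0,t_0)$ is nonzero and, if
$x_0\in\Gamma$, not parallel to $\mathbf n(x_0)$.
\end{itemize}
The other points of $A$ are called \emph{degenerate}. They form a compact set
$\Xi$.
\end{definition}

Below, the interior $\inte A$ and the boundary $\partial A$ are relative to
$\overline Q$. At points of $\inte A$, only (i) is a restriction. At points of
$\partial A$, conditions (ii) and (iii) say that the free boundary is a $C^1$
front that has finite speed and is transversal to $\Gamma$. Points at which a
pure phase nucleates are degenerate.

\begin{theorem}\label{strong}
Assume {\rm(A1)--(A5)}, \eqref{box} and $d\in\{2,3\}$. Let $u^*$ be a local
minimizer of {\rm(P)} such that
\begin{equation}\label{H}
u_{\min}<u^*<u_{\max}\quad\text{a.e. in some neighborhood of $\Xi$ in }
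\overline Q .
\end{equation}
Then there is exactly one multiplier at $u^*$, and $u^*$ is strongly stationary.
\end{theorem}

\begin{proof}
Once uniqueness is known, \eqref{S} follows by applying Theorem~\ref{main} with
$\cF=\cK$ and with $\cF=\{\phi^*\}$. Let $(p,q,r,\Lambda)$ be the difference of
two multipliers. It suffices to prove $q=0$, since a multiplier is determined by
its second component.

Let $O_i$, $1\le i\le4$, be the set of points of $\overline Q$ at distance less
than $i\eps_0$ from $\Xi$, where $\eps_0>0$ is so small that \eqref{H} holds in
$O_4$. By \eqref{vi}, $r=0$ a.e. in $O_4$. Moreover, $r=r^0[q]$.

Let $t_1\in[0,T]$ be the least time such that $q=0$ a.e. in $Q^{t_1}$. Then also
$r=0$ in $Q^{t_1}$. We suppose that $t_1>0$ and derive a contradiction. By
\eqref{a1} and \eqref{c2},
\begin{equation}\label{hom}
\int_{Q_{t_1}}\Bigl(\dt v\,\N q+\nabla q\cdot\nabla v
+\bigl(\gamma\N q+F''(\phi^*)q-\lambda\dt r\bigr)v\Bigr)=0
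\end{equation}
for every $v\in H^1(Q_{t_1})$ with $v(0)=0$ and $\overline v=0$ that vanishes
near $A\cap\{t\le t_1\}$. Indeed, such a $v$ can be extended beyond $t_1$ by
reflection and a cutoff in time. Since $A$ is compact, the extension vanishes
near $A$ if the cutoff is narrow enough.

\medskip\noindent
\underline{\textsc{First step: a flow entering the contact set.}}

At a regular point of $\partial A$, conditions (ii) and (iii) show that the
direction $\mathbf m$ of $(\nabla g,\dt g)$ does not depend on the choice of $g$.
It varies continuously with the point. By (iii), there is a smooth field $X$,
tangent to $\Gamma$, with $(X,1)\cdot\mathbf m>0$ at this point and hence nearby.
This inequality is preserved by convex combinations of fields, and
$\partial A\setminus O_1$ is compact. A partition of unity therefore gives
$X\in C_c^\infty(\overline\Omega\times\R;\R^d)$ with
\begin{equation}\label{trans}
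X\cdot\mathbf n=0\ \text{ on }\Gamma\times\R,\qquad
(X,1)\cdot\mathbf m>0\ \text{ on }\partial A\setminus O_1 .
\end{equation}
Let $\Psi_\tau$ be the flow of $-(X,1)$ on $\overline\Omega\times\R$. Choose
$\delta\in(0,t_1)$ such that $\Psi_\tau$ moves every point by less than $\eps_0$
when $|\tau|\le\delta$; in particular, $\delta<\eps_0$. Put $t_0=t_1-\delta$ and
$S=\overline\Omega\times[t_0,t_1]$. We claim that
\begin{equation}\label{inv}
P\in A\cap S,\quad\tau>0,\quad\Psi_\tau P\in S
\qquad\Longrightarrow\qquad\Psi_\tau P\in\inte A\cup O_2 .
\end{equation}
If the trajectory from $P$ to $\Psi_\tau P$ meets $O_1$, it ends in $O_2$.
Otherwise, \eqref{trans} shows that it can meet $\partial A$ only by crossing
from the complement of $A$ into $\inte A$. It therefore stays in $A$, and it
cannot be on $\partial A$ at a positive value of $\tau$. This proves \eqref{inv}.

\medskip\noindent
\underline{\textsc{Second step: where $q$ vanishes.}}

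If $(x,t)\in O_3\cap S$, then $\omega\times[t_0,t_1]\subset O_4$ for some
relatively open neighborhood $\omega$ of $x$ in $\overline\Omega$. Thus $r$
vanishes in $\omega\times(t_0,T)$, and so does the memory term
$\one\circledast r$. The homogeneous version of \eqref{a3} gives $q=0$ there. In
addition, $q=0$ a.e. in $A\setminus\Xi$, by \eqref{c1} and (i). Hence
\begin{equation}\label{zero}
q=0\quad\text{a.e. in }(A\cup O_3)\cap S .
\end{equation}

\medskip\noindent
\underline{\textsc{Third step: averaging along the flow.}}

For functions on $\Omega\times(-\infty,t_1)$ that vanish for $t<t_0$, put
$\cT_\tau v=(v\circ\Psi_\tau)\det D\Psi_\tau$, $\tau\ge0$. This semigroup
preserves the condition $\overline v=0$. It is strongly continuous both in
$L^2(-\infty,t_1;V)$ and in the space-time $H^1$ norm, and its generator is
$v\mapsto-\dt v-\dive(Xv)$. Define
\[
v_\eps=\frac1\eps\int_0^\infty e^{-\tau/\eps}\,\cT_\tau(1_Sq)\,d\tau .
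\]
Then $v_\eps\to1_Sq$ in $L^2(0,t_1;V_0)$ as $\eps\searrow0$, and
\begin{equation}\label{res}
\dt v_\eps+\dive(Xv_\eps)=\eps^{-1}(1_Sq-v_\eps).
\end{equation}
In particular, $v_\eps\in H^1(Q_{t_1})$ and $v_\eps=0$ for $t\le t_0$.

By \eqref{inv} and the choice of $\delta$, trajectories that start in
$(A\cup O_2)\cap S$ remain in $A\cup O_3$ until they leave $S$. So \eqref{zero}
gives $v_\eps=0$ a.e. in $(A\cup O_2)\cap S$. Using \eqref{inv} again, we see
that $\cT_\tau v_\eps$ vanishes near $A\cap\{t\le t_1\}$ for each $\tau>0$. Thus
\eqref{hom} holds for $v=e^{2kt}\cT_\tau v_\eps$ and, letting $\tau\searrow0$,
for $v=e^{2kt}v_\eps$.

On $(t_0,t_1)$, equation \eqref{res} yields
\[
(\dt v_\eps,\N q)=\frac12\frac d{dt}\|v_\eps\|_*^2
+\frac1\eps\|q-v_\eps\|_*^2+\bigl(Xv_\eps,\nabla\N(q-v_\eps)\bigr).
\]
Integrating by parts and dropping two nonnegative terms, we obtain
\[
\int_{Q_{t_1}}\dt(e^{2kt}v_\eps)\,\N q\ge\int_{t_0}^{t_1}e^{2kt}
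\Bigl(2k(v_\eps,\N q)-k\|v_\eps\|_*^2
+\bigl(Xv_\eps,\nabla\N(q-v_\eps)\bigr)\Bigr)dt .
\]
The right-hand side tends to $k\int_{t_0}^{t_1}e^{2kt}\|q\|_*^2\,dt$. Passing to
the limit in \eqref{hom} therefore gives $\cB(q;t_0)\le0$. By \eqref{coer}, $q=0$
in $Q^{t_0}$, which contradicts the definition of $t_1$.
\end{proof}

Since $\Xi\subset A$, condition \eqref{H} holds without any knowledge of the free
boundary if the bounds are inactive near $A$. It can also be guaranteed by the
data alone.

\begin{corollary}\label{large}
Assume {\rm(A1)--(A5)}, \eqref{box} and $\beta_5=\beta_6=0$. There is a constant
$M_0$, independent of $\nu$ and of $u^*\in\Uad$, such that
$\|r[q]\|_{L^\infty(Q)}\le M_0$ for all $q\in\cC$. If
$u_{\min}\le-c_0<0<c_0\le u_{\max}$ and $\nu>M_0/c_0$, then every local minimizer
is strongly stationary and has a unique multiplier.
\end{corollary}

\begin{proof}
By Theorem~\ref{wp}, \eqref{defC} and \eqref{coer}, $q$ is bounded in
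$L^2(0,T;L^6(\Omega))$, while $f^*$ and $r[q]$ are bounded in $L^\infty(0,T;H)$.
These bounds do not depend on $\nu$ or $u^*$. Also, $\rho^*=0$. For $0<t\le T$,
the Neumann heat semigroup maps $L^6(\Omega)$ and $H$ into $L^\infty(\Omega)$
with norms at most $Ct^{-1/4}$ and $Ct^{-3/4}$, respectively. Duhamel's formula
for \eqref{heat} thus bounds $y$ in $L^\infty(Q)$, and Gronwall's lemma then
bounds $r[q]$.

Under the additional hypotheses, Theorem~\ref{main} and \eqref{vi} give
$u^*=-r/\nu$ and $|u^*|<c_0$. Hence \eqref{H} holds.
\end{proof}

\begin{remark}
Condition \eqref{H} cannot be omitted from Theorem~\ref{strong}, so the
multiplier in Theorem~\ref{main} does depend on $\cF$ in general. To see this,
take $F(s)=-s^2$ and $f=\phi_0=w_0=w_1=0$. Choose $\phi^*\in C_c^\infty(Q)$ with
zero spatial mean and $-1<\phi^*\le1$, such that $A=\{\phi^*=1\}$ is a closed
ball. Put
\[
\xi^*=0,\qquad\mu^*=a-\N(\dt\phi^*+\gamma\phi^*)-bM_1t ,
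\]
and define $w^*$ by \eqref{s2} and $u^*$ by \eqref{s3}. If the constant $M_1$ is
large, then $u^*\ge1$. Let $u_{\min}=u^*$, $u_{\max}=u^*+1$, $\beta_1=1$,
$\beta_2=\dots=\beta_6=0$, $\phi_Q=\phi^*-1_A$, and $\nu>M_0$, with $M_0$ from
Corollary~\ref{large}.

A global minimizer $\hat u$ exists by Lemma~\ref{stab}(ii) and weak lower
semicontinuity of $\cL$. Its multipliers from Theorem~\ref{main} satisfy
$r+\nu\hat u>0$, so \eqref{vi} forces $\hat u=u^*$. Thus $u^*$ is optimal.

Now consider a multiplier at $u^*$ with $q\in\cC$ and $q\le0$ a.e. in $A$. Here
$\pi^*=0$, $r[0]=0$ and $g^*=1_A$, so \eqref{defC} and \eqref{coer} give $q=0$.
Then $r=0$, $p=0$ by \eqref{ode}, and $\Lambda=1_A$. The function $\psi=0$
belongs to $\cK$, and $\langle\Lambda,\psi-\phi^*\rangle=-|A|<0$. Hence $u^*$ is
not strongly stationary.
\end{remark}

\end{document}
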